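\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Generalised Rank-Constrained Approximations in Unitarily Invariant Norms: Classification of the Norms with an Eckart--Young Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
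\maketitle

\begin{abstract}
We determine the unitarily invariant norms $N$ for which an Eckart--Young theorem holds for the generalised approximation problem
\begin{align*}
\min\{N(M-BXC):\ \rank X\leq r\}.
\end{align*}
Explicit solutions were known for the Hilbert--Schmidt norm and the operator norm. We show that these two norms belong to a family $N_t$, $-1\leq t\leq 3$, defined through $\det(I+tR^*R)$. For $t>-1$ we solve the problem in $N_t$ for Hilbert--Schmidt operators on real separable Hilbert spaces. The solutions are weighted truncated singular value decompositions, with weights fixed by one scalar equation. Our main result is that, up to scaling, there are no further norms of this kind. In the norms $N_t$, local minimisers are global and the solution set is connected. In every other unitarily invariant norm on the finite-rank operators of an infinite-dimensional real Hilbert space, both properties fail, already for $r=1$ and a $2\times2$ matrix $X$. No smoothness of the norm is assumed. As an application, we find the reduced rank filter that minimises the sub-Gaussian norm of the reconstruction error for Gaussian signals.
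\end{abstract}

\section{Introduction}
We consider the approximation problem
\begin{align}
\min\{N(M-BXC):\ \rank X\leq r\},
\label{eqn:problem}
\end{align}
where $M$, $B$, $C$ are given linear operators and $N$ is a unitarily invariant norm. If $B$ and $C$ are identities, then the choice of $N$ plays no role: by the theorems of Eckart--Young \cite{EY} and Mirsky \cite{Mirsky}, a truncated singular value decomposition (SVD) of $M$ is optimal for every $N$. For general $B$ and $C$, the solution depends on $N$. It is again obtained from a truncated SVD if $N$ is the Hilbert--Schmidt norm \cite{Sondermann,FT,CL} or the operator norm \cite{SR}, and to our knowledge these are the only norms in which \eqref{eqn:problem} has been solved for arbitrary data.

This raises the question of which norms allow the Eckart--Young theorem to survive the insertion of $B$ and $C$. We show that they form a compact interval. The operator norm is one endpoint, and the Hilbert--Schmidt norm is an interior point.

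\subsection{Contributions of this work}
For $t\geq-1$, $t\neq0$, let $N_t$ be the homogeneous function whose unit sphere is
\begin{align*}
\{R:\ \norm{R}\leq1,\ \det(I+tR^*R)=1+t\}.
\end{align*}
Then $N_{-1}$ is the operator norm, and the limit $N_0$ is the Hilbert--Schmidt norm. We prove the following.
\begin{itemize}
\item The function $N_t$ is a norm exactly when $t\in[-1,3]$ (Proposition~\ref{prop:norm}).
\item For $t\in(-1,3]$ we solve \eqref{eqn:problem} in $N_t$ on separable Hilbert spaces (Theorem~\ref{thm:solution}). We obtain the optimal error, all optimal approximations, and a necessary and sufficient condition for the minimum to be attained. The optimal error is the root of a scalar equation, and each evaluation of this equation requires one SVD.
\item Our main result is the converse (Theorem~\ref{thm:main}). A unitarily invariant norm is a multiple of some $N_t$ if and only if local minimisers of \eqref{eqn:problem} are always global, and also if and only if the solution set is always connected. This holds in infinite dimensions, and for $m\times n$ matrices of any fixed size with $m\neq n$ and $m,n\geq3$.
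\item Consequently, the solutions of \eqref{eqn:problem} are always the weighted truncated SVDs of some operator if and only if $N$ is a multiple of $N_t$ with $t\in(-1,3]$ (Corollary~\ref{cor:formula}). Here the weights and the operator may depend on the data in any way.
\end{itemize}
The new norms also arise in applications. Up to a constant, $N_{-3/4}(R)$ is the sub-Gaussian norm of a Gaussian vector with covariance $RR^*$. This allows us to solve the signal processing problem of \cite[Section 6]{CL} for Gaussian signals when the mean square error is replaced by a criterion that controls the tails of the error.

We work over the real numbers, which the proof of the converse uses in an essential way. The converse concerns the structure of the solutions and is not a statement about computational complexity.

\subsection{Related literature}
For matrices and the Frobenius norm, \eqref{eqn:problem} was solved by Sondermann \cite{Sondermann} and by Friedland and Torokhti \cite{FT}; see also \cite{LL}. Carere and Lie \cite{CL} extended the solution to Hilbert--Schmidt operators, corrected its minimality property, and showed that solutions may be unbounded or fail to exist. The range conditions and the minimality property in Theorem~\ref{thm:solution} are adapted from their work. The operator norm was treated by Sou and Rantzer \cite{SR}, and fast algorithms for $C=I$ are given in \cite{KW}.

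Yu and Schuurmans \cite{YS} showed that the Frobenius solution is optimal in all unitarily invariant norms under a block diagonality assumption on $M$, but not in general. They asked whether the general problem can be solved efficiently in other unitarily invariant norms, noting a positive answer for the operator norm. Wang, Li and Lim \cite{WLL} also showed that the minimiser depends on the norm, and remarked that they do not expect closed-form solutions beyond the Frobenius norm. A recent survey is \cite{NP}.

The positive half of our results rests on classical tools. The Schur complements in Lemma~\ref{lem:schur} are those of Parrott's completion problem \cite{Parrott,DKW}, and weights of this type appear in \cite{SR}. The functional $-\log\det(I-R^*R/\gamma^2)$ is the entropy of $H_\infty$ control, where it is known to interpolate between quadratic and worst-case criteria and to agree with a risk-sensitive criterion \cite{GD,MG}. Determinant criteria also have a long history in reduced rank regression \cite{Anderson,HNS}. For the Frobenius norm, the absence of non-global local minimisers is well known \cite{BH,TKB}. We are not aware of an earlier solution of \eqref{eqn:problem} in $N_t$ for $t\notin\{-1,0\}$, or of an earlier classification.

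\subsection{Notation}
All Hilbert spaces are real and separable. We write $L_2(\Hs,\mathcal K)$ for the Hilbert--Schmidt operators, $\norm{\cdot}_{L_2}$ for their norm, $\norm{\cdot}$ for the operator norm and $B^\dagger$ for the Moore--Penrose inverse. Finite-rank operators are bounded by definition, and $u\otimes v$ is the map $h\mapsto\langle h,v\rangle u$. The singular values of $R$ are $\sigma_1(R)\geq\sigma_2(R)\geq\ldots$, and $(R)_r$ denotes any rank-$r$ truncated SVD of $R$. We write $e_k(s)$ for the $k$-th elementary symmetric polynomial of $s=(s_i)_i$, and set $e_k(R):=e_k((\sigma_i(R)^2)_i)$.

A norm $N$ is unitarily invariant if $N(URV)=N(R)$ for all orthogonal $U,V$. It is normalised if $N(u\otimes v)=1$ for unit vectors $u,v$. Such a norm depends only on the nonzero singular values, and we apply it to smaller matrices by padding them with zeros.

\subsection{Outline}
Section~\ref{sec:norms} gives an example of what goes wrong in a general norm and introduces the norms $N_t$. Section~\ref{sec:solution} solves \eqref{eqn:problem} in these norms, and Section~\ref{sec:classification} proves the classification. Section~\ref{sec:application} contains the application. Appendix~\ref{sec:facts} states the standard facts that we use, and Appendix~\ref{sec:proofs} contains the proofs of three auxiliary results.

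\section{Norms defined by a determinant}
\label{sec:norms}
We begin with a small problem that has a non-global local minimiser.

\begin{example}
\label{ex:small}
Let $r=1$, $C=I$, and
\begin{align*}
M=\begin{pmatrix}1&0\\0&b\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.
\end{align*}
Take $b=2$ and let $N$ be the trace norm. If $X^*u=0$ for a unit vector $u=(u_1,u_2)$, then $R=M-BX$ satisfies $R^*R\geq ww^*+\diag(0,1)$ with $w=(u_1,2u_2)$. The right-hand side has trace $5-3u_1^2$ and determinant $u_1^2$. Hence
\begin{align*}
N(R)^2\geq5+2|u_1|-3u_1^2.
\end{align*}
For singular $X$ near $\diag(1,0)$, the entry $u_1$ is small. Thus $\diag(1,0)$ is a local minimiser, with error $\sqrt5$. It is not a global one, since $\diag(0,2)$ has error $2$.
\end{example}

We now define the norms in which this cannot happen.

\begin{definition}
For $t>-1$ and $x\geq0$ let
\begin{align*}
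f_t(x):=\frac{\log(1+tx^2)}{\log(1+t)},\qquad \Phi_t(R):=\sum_if_t(\sigma_i(R)),
\end{align*}
where $f_0(x):=x^2$, and $f_t(x):=+\infty$ if $1+tx^2\leq0$. For a Hilbert--Schmidt operator $R$ we set
\begin{align*}
N_t(R):=\inf\{\gamma>0:\ \Phi_t(R/\gamma)\leq1\},\qquad N_{-1}(R):=\norm{R}.
\end{align*}
\end{definition}

Let $t>-1$. The function $f_t$ is strictly increasing where it is finite, and $f_t(1)=1$. Moreover, $f_t(x)/x^2$ extends to a continuous positive function on $[0,1+\eta]$ for some $\eta>0$. It follows that $N_t\geq\norm{\cdot}$, that $N_t$ is equivalent to $\norm{\cdot}_{L_2}$ with constants depending only on $t$, and that
\begin{align}
\operatorname{sign}\bigl(N_t(R)-\gamma\bigr)=\operatorname{sign}\bigl(\Phi_t(R/\gamma)-1\bigr),\qquad\gamma>0.
\label{eqn:sign}
\end{align}
Since $\det(I+tR^*R)=\sum_{k\geq0}t^ke_k(R)$, we have for every matrix $R$ and every $t\geq-1$,
\begin{align}
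N_t(R)=1\quad\Longleftrightarrow\quad\norm{R}\leq1\ \text{ and }\ \sum_{k\geq1}t^{k-1}e_k(R)=1.
\label{eqn:sphere}
\end{align}
In particular $N_t(\diag(1,1))^2=1+\sqrt{1+t}$, so that $N_t$ determines $t$.

\begin{proposition}
\label{prop:norm}
If $t\in[-1,3]$, then $N_t$ is a normalised unitarily invariant norm on the Hilbert--Schmidt operators. If $t>3$, then $N_t$ violates the triangle inequality on $2\times2$ matrices.
\end{proposition}

The proof is given in Appendix~\ref{sec:proofs}. Note that $f_t$ is not convex on $[0,1]$ when $t>1$.

\section{Optimal approximations for Hilbert--Schmidt operators in the norms $N_t$}
\label{sec:solution}

\subsection{Problem formulation and solution}
\begin{setting}
\label{setting}
Let $r\geq1$, let $M\in L_2(\Hs_1,\Hs_4)$, and let $B:\Hs_3\to\Hs_4$ and $C:\Hs_1\to\Hs_2$ be bounded. Let $P$ and $Q$ be the orthogonal projectors onto $\overline{\ran B}$ and $(\ker C)^\perp$, and define
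\begin{align*}
\Y_r:=\{Y\in L_2(\Hs_1,\Hs_4):\ Y=PYQ,\ \rank Y\leq r\}.
\end{align*}
We write $M=(M_{ij})_{i,j=1}^2$ relative to $\Hs_1=\ran Q\oplus\ker Q$ and $\Hs_4=\ran P\oplus\ker P$, and we identify an operator $Y=PYQ$ with its upper left block. Put
\begin{align*}
\gamma_0:=\max\{\norm{M(I-Q)},\norm{(I-P)M}\}.
\end{align*}
For $t>-1$ we call $\gamma>0$ \emph{admissible} if $\gamma\geq\gamma_0$. For $t=-1$ we require $\gamma>\gamma_0$. For admissible $\gamma$ we set $\tau:=t/\gamma^2$ and
\begin{align*}
E_\gamma&:=I+\tau M_{12}(I+\tau M_{22}^*M_{22})^{-1}M_{12}^*,\\
F_\gamma&:=I+\tau M_{21}^*(I+\tau M_{22}M_{22}^*)^{-1}M_{21},\\
M_\gamma&:=M_{11}-\tau M_{12}M_{22}^*(I+\tau M_{22}M_{22}^*)^{-1}M_{21},\\
S_\gamma&:=E_\gamma^{-1/2}M_\gamma F_\gamma^{-1/2}.
\end{align*}
\end{setting}

Lemma~\ref{lem:schur} below shows that these operators are well defined. The set $\Y_r$ is closed in $L_2$. It is the closure of $\{BXC:\rank X\leq r\}$, as one sees by approximating the singular vectors of $Y\in\Y_r$ by elements of $\ran B$ and $\ran C^*$. Since $Y(I-Q)=0$ and $(I-P)Y=0$, we have
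\begin{align}
N_t(M-Y)\geq\norm{M-Y}\geq\gamma_0,\qquad Y\in\Y_r.
\label{eqn:lower}
\end{align}
If $M\in\Y_r$, then \eqref{eqn:problem} reduces to the equation $BXC=M$. We exclude this case.

\begin{theorem}
\label{thm:solution}
Assume Setting~\ref{setting} with $M\notin\Y_r$, and let $t\in(-1,3]$. For admissible $\gamma$ define
\begin{align*}
\rho(\gamma):=\Phi_t\Bigl(\frac{M-M_\gamma}{\gamma}\Bigr)+\sum_{i>r}f_t\Bigl(\frac{\sigma_i(S_\gamma)}{\gamma}\Bigr).
\end{align*}
\begin{enumerate}[label=(\roman*)]
\item The optimal error $\gamma_*:=\inf\{N_t(M-BXC):\rank X\leq r\}$ is admissible, and $\operatorname{sign}(\rho(\gamma)-1)=\operatorname{sign}(\gamma_*-\gamma)$. In particular, $\gamma_*$ is the only admissible solution of $\rho(\gamma)=1$.
\item The minimisers of $N_t(M-Y)$ over $Y\in\Y_r$ are exactly the operators
\begin{align}
\hat Y=E_{\gamma_*}^{1/2}\,\bigl(E_{\gamma_*}^{-1/2}M_{\gamma_*}F_{\gamma_*}^{-1/2}\bigr)_r\,F_{\gamma_*}^{1/2}.
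\label{eqn:solution}
\end{align}
The minimiser is unique if and only if $\rank S_{\gamma_*}\leq r$ or $\sigma_r(S_{\gamma_*})>\sigma_{r+1}(S_{\gamma_*})$.
\item The infimum in (i) is attained if and only if some $\hat Y$ in \eqref{eqn:solution} satisfies
\begin{align}
\ran\hat Y\subset\ran B\quad\text{and}\quad\ran\hat Y^*\subset\ran C^*.
\label{eqn:range}
\end{align}
For each such $\hat Y$, the operator $B^\dagger\hat YC^\dagger$ extends to a bounded solution $\hat X$. It is the only bounded operator with $B\hat XC=\hat Y$ that has the minimality property $\hat X=P_{(\ker B)^\perp}\hat XP_{\overline{\ran C}}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Unbounded solutions]
If unbounded $X$ are allowed as in \cite{CL}, then only the first condition in \eqref{eqn:range} is needed, because it already gives $B(B^\dagger\hat YC^\dagger)C=\hat Y$. For $t=0$ we have $E_\gamma=I$, $F_\gamma=I$ and $M_\gamma=PMQ$, and we recover the solution $B^\dagger(PMQ)_rC^\dagger$ of \cite{CL}.
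\end{remark}

\begin{remark}[Computation]
The optimal Hilbert--Schmidt error determines $\gamma_*$ up to a factor that depends only on $t$. Bisection therefore finds $\gamma\in[\gamma_*,(1+\varepsilon)\gamma_*]$ with $O(\log(1/\varepsilon))$ evaluations of $\rho$. The proof below shows that $E_\gamma^{1/2}(S_\gamma)_rF_\gamma^{1/2}$ then has error at most $\gamma$. In this sense the question of \cite{YS} has a positive answer for every $N_t$.
\end{remark}

\begin{example}[Example~\ref{ex:small} continued]
For $b=1$ we find $E_\gamma=I$, $F_\gamma=\diag(1,1+\tau)$ and $S_\gamma=\diag(1,(1+\tau)^{-1/2})$. The unique solution is $\diag(1,0)$ if $t\in(0,3]$, and $\diag(0,1)$ if $t\in(-1,0)$.
\end{example}

The proof of the theorem uses two lemmas. The first removes the blocks of $M$ that $Y$ cannot change.

\begin{lemma}
\label{lem:schur}
Let $t\geq-1$ and let $\gamma$ be admissible. Then $E_\gamma$ and $F_\gamma$ are positive and boundedly invertible. Let $Y=PYQ$ be Hilbert--Schmidt and put $T:=S_\gamma-E_\gamma^{-1/2}YF_\gamma^{-1/2}$. If $t>-1$, then
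\begin{align}
\Phi_t\Bigl(\frac{M-Y}{\gamma}\Bigr)=\Phi_t\Bigl(\frac{M-M_\gamma}{\gamma}\Bigr)+\Phi_t\Bigl(\frac T\gamma\Bigr),
\label{eqn:pythagoras}
\end{align}
and the first term on the right is finite. If $t=-1$, then $\norm{M-Y}-\gamma$ and $\norm{T}-\gamma$ have the same sign.
\end{lemma}

\begin{proof}
Admissibility gives $\tau\gamma_0^2>-1$. Hence
\begin{align*}
G:=I+\tau M(I-Q)M^*\quad\text{and}\quad I+\tau M^*(I-P)M
\end{align*}
are positive and boundedly invertible. Their Schur complements with respect to the lower right block are $E_\gamma$ and $F_\gamma$, which proves the first claim. For $t=0$, \eqref{eqn:pythagoras} is Pythagoras' theorem, so let $t\neq0$.

Put $R:=M-Y$ and let $R_1$ be its first block column. Then $I+\tau RR^*=G+\tau R_1R_1^*$. Block Gaussian elimination gives
\begin{align*}
\langle x,G^{-1}x\rangle=\norm{E_\gamma^{-1/2}(x_1-G_{12}G_{22}^{-1}x_2)}^2+\langle x_2,G_{22}^{-1}x_2\rangle,
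\end{align*}
where $G_{12}=\tau M_{12}M_{22}^*$ and $G_{22}=I+\tau M_{22}M_{22}^*$. For $x=R_1h$ we have $x_2=M_{21}h$ and $x_1-G_{12}G_{22}^{-1}x_2=(M_\gamma-Y)h$. With $L:=G^{-1/2}R_1$ we thus obtain
\begin{align*}
I+\tau RR^*&=G^{1/2}(I+\tau LL^*)G^{1/2},\\
I+\tau L^*L&=F_\gamma+\tau(M_\gamma-Y)^*E_\gamma^{-1}(M_\gamma-Y)=F_\gamma^{1/2}(I+\tau T^*T)F_\gamma^{1/2}.
\end{align*}
The operators $LL^*$ and $L^*L$ have the same nonzero eigenvalues. Therefore $I+\tau RR^*$ is positive definite, respectively semidefinite, if and only if $I+\tau T^*T$ is. This proves the claim for $t=-1$. All factors in the last display differ from the identity by trace-class operators, so the multiplicativity of the Fredholm determinant gives
\begin{align*}
\det(I+\tau RR^*)=\det G\,\det F_\gamma\,\det(I+\tau T^*T).
\end{align*}
Now $\Phi_t(R/\gamma)$ equals $\log\det(I+\tau RR^*)/\log(1+t)$ if $I+\tau RR^*$ is positive definite, and is infinite otherwise. Hence $\Phi_t(R/\gamma)=\kappa+\Phi_t(T/\gamma)$, with a finite constant $\kappa$ that does not depend on $Y$. The choice $Y=M_\gamma$ gives $T=0$ and identifies $\kappa$.
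\end{proof}

The second lemma is a local form of the Eckart--Young theorem. It is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}
\label{lem:ey}
Let $t>-1$, let $S$ be Hilbert--Schmidt, and consider $Y\mapsto\Phi_t(S-Y)$ on the operators of rank at most $r$. Every $(S)_r$ is a global minimiser. Every local minimiser with finite value is a rank-$r$ truncated SVD of $S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:solution}]
The map $Y\mapsto E_\gamma^{-1/2}YF_\gamma^{-1/2}$ is a homeomorphism of $\Y_r$. By Lemmas~\ref{lem:schur} and~\ref{lem:ey},
\begin{align}
\rho(\gamma)=\min\{\Phi_t((M-Y)/\gamma):\ Y\in\Y_r\}.
\label{eqn:rho}
\end{align}
The minimum is attained at the operators $E_\gamma^{1/2}(S_\gamma)_rF_\gamma^{1/2}$, and only there if it is finite.

(i) By density, $\gamma_*$ is the infimum of $N_t(M-Y)$ over $\Y_r$. It is positive because $\Y_r$ is closed, and it is admissible by \eqref{eqn:lower}. By \eqref{eqn:sign} and \eqref{eqn:rho}, we have $\rho(\gamma)<1$ for $\gamma>\gamma_*$, $\rho(\gamma)>1$ for $\gamma<\gamma_*$, and $\rho(\gamma_*)\geq1$. Choose $Y_k\in\Y_r$ with $\gamma_k:=N_t(M-Y_k)\to\gamma_*$. The singular values of $(M-Y_k)/\gamma_k$ lie in $[0,1]$, and $f_t(x\gamma_k/\gamma_*)/f_t(x)\to1$ uniformly in $x\in(0,1]$. Hence $\Phi_t((M-Y_k)/\gamma_*)\to1$, and so $\rho(\gamma_*)=1$.

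(ii) By \eqref{eqn:sign}, $N_t(M-Y)=\gamma_*$ holds if and only if $\Phi_t((M-Y)/\gamma_*)=1=\rho(\gamma_*)$. This holds exactly for the operators \eqref{eqn:solution}. The uniqueness criterion is \ref{fact:ey}.

(iii) An operator $X$ of rank at most $r$ is a solution if and only if $BXC$ is of the form \eqref{eqn:solution}. This shows that \eqref{eqn:range} is necessary. Conversely, assume \eqref{eqn:range} and let $\hat Y=\sum_i\sigma_iu_i\otimes v_i$ be an SVD with all $\sigma_i>0$. Then $u_i\in\ran B$ and $v_i\in\ran C^*$. The operator $\hat X:=\sum_i\sigma_i(B^\dagger u_i)\otimes((C^*)^\dagger v_i)$ has rank at most $r$, satisfies $B\hat XC=\hat Y$, and has the minimality property. Any bounded $X$ with the last two properties agrees with $B^\dagger BXCC^\dagger=B^\dagger\hat YC^\dagger$ on the dense subspace $\dom C^\dagger$.
\end{proof}

\subsection{Local minimisers}
We call the data $(M,B,C,r)$ \emph{finite} if $M$, $B$ and $C$ have finite rank. In that case $X\mapsto BXC$ is a homeomorphism from the operators of rank at most $r$ with the minimality property onto $\Y_r$. We therefore discuss local minimisers in terms of $Y\in\Y_r$.

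\begin{proposition}
\label{prop:landscape}
Let $t\in[-1,3]$ and let the data be finite. Then every local minimiser of $N_t(M-\cdot)$ on $\Y_r$ is global, and the set of minimisers is connected.
\end{proposition}

The operator norm is not strictly increasing in the singular values, and it needs a separate lemma. The proof is in Appendix~\ref{sec:proofs}.

\begin{lemma}
\label{lem:path}
Let $S,T_0,T_1$ be matrices with $\norm{T_0}\leq1$, $\norm{T_1}<1$ and $\rank(S-T_j)\leq r$ for $j=0,1$. Then there is a continuous path $(T_s)_{s\in[0,1]}$ from $T_0$ to $T_1$ with $\rank(S-T_s)\leq r$ and $\norm{T_s}<1$ for all $s>0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
Let $t>-1$, and let $Y$ be a local minimiser with value $\gamma>0$. Then $\gamma$ is admissible by \eqref{eqn:lower}. By \eqref{eqn:sign}, $Y$ is a local minimiser of $\Phi_t((M-\cdot)/\gamma)$ with value $1$. By Lemmas~\ref{lem:schur} and~\ref{lem:ey} it is a global minimiser of this function, and by \eqref{eqn:sign} it is a global minimiser of $N_t(M-\cdot)$. The set of minimisers is $\{M\}$ or is given by \eqref{eqn:solution}, so it is connected by \ref{fact:ey}.

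Let $t=-1$, let $Y_1$ be a global minimiser with value $\gamma_*$, and let $\gamma>\gamma_*$. Then $\gamma$ is admissible. By Lemmas~\ref{lem:schur} and~\ref{lem:path}, every $Y\in\Y_r$ with $\norm{M-Y}\leq\gamma$ is joined to $Y_1$ by a path in $\Y_r$ on which the error is smaller than $\gamma$, except possibly at the starting point. Thus no point with value $\gamma$ is a local minimiser, and the sublevel set at $\gamma$ is connected. The set of minimisers is a decreasing intersection of compact connected sets, so it is connected.
\end{proof}

\section{Classification of the norms}
\label{sec:classification}

\subsection{Statement of the result}
\begin{theorem}
\label{thm:main}
Let $\Hs_1$ and $\Hs_4$ have dimension at least $3$. If both dimensions are finite, assume that they differ. For a normalised unitarily invariant norm $N$ on the finite-rank operators from $\Hs_1$ to $\Hs_4$, the following are equivalent:
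\begin{enumerate}[label=(\alph*)]
\item\label{item:family} $N=N_t$ for some $t\in[-1,3]$.
\item\label{item:local} For all finite data, every local minimiser of $N(M-\cdot)$ on $\Y_r$ is global.
\item\label{item:connected} For all finite data, the set of minimisers of $N(M-\cdot)$ on $\Y_r$ is connected.
\end{enumerate}
If \ref{item:family} fails, then each of \ref{item:local} and \ref{item:connected} fails for data with $r=1$ and $\Hs_2=\Hs_3=\R^2$.
\end{theorem}

Proposition~\ref{prop:landscape} shows that \ref{item:family} implies \ref{item:local} and \ref{item:connected}. The converse has four steps. We first find a single obstruction to both \ref{item:local} and \ref{item:connected}. Its absence forces the unit ball to be an ellipsoid in each row separately. These ellipsoids fit together only if the unit sphere is a hyperplane in the coefficients of the characteristic polynomial of $R^*R$. A second use of the obstruction then determines the hyperplane up to one parameter.

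In the next two subsections, $N$ is a normalised unitarily invariant norm on $\R^{(n+1)\times n}$ with $n\geq2$.

\subsection{An obstruction in rank one}
Let $R_0\in\R^{(n+1)\times n}$ satisfy $N(R_0)<1$, let $B\in\R^{(n+1)\times2}$ be injective, and let $C\in\R^{2\times n}$ be surjective. We call
\begin{align*}
K:=\{V\in\R^{2\times2}:\ N(R_0+BVC)\leq1\}
\end{align*}
a \emph{slice}. It is compact and convex, and it contains $0$ in its interior. By convexity of $N$, its boundary is the set where $N(R_0+BVC)=1$. Let $|\cdot|_K$ be its Minkowski functional. For $A\in\R^{2\times2}$ and $u\in\R^2\setminus\{0\}$ we define
\begin{align*}
\delta_A(u):=\min\{|A-X|_K:\ X^*u=0\}=\min\{|V|_K:\ V^*u=A^*u\}.
\end{align*}
This function is jointly continuous and is positively homogeneous in $A$. It depends only on the line spanned by $u$, so we regard $u$ as a point of the projective line, which is a circle. We say that $\delta_A$ \emph{alternates} if there are four points $u_1,u_2,u_3,u_4$ in cyclic order on this circle with
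\begin{align*}
\max\{\delta_A(u_1),\delta_A(u_3)\}<\min\{\delta_A(u_2),\delta_A(u_4)\}.
\end{align*}

\begin{lemma}
\label{lem:alternation}
If $\delta_A$ alternates for some slice and some $A$, then \ref{item:local} and \ref{item:connected} both fail, for data with $r=1$ and $\Hs_2=\Hs_3=\R^2$.
\end{lemma}

\begin{proof}
After scaling $A$, we have $\delta_A<1$ at $u_1,u_3$ and $\delta_A>1$ at $u_2,u_4$. For $j=1,3$ let $\mathcal I_j$ be the closed arc with endpoints $u_2,u_4$ that contains $u_j$. Define the continuous functions $m_j(A'):=\min_{u\in\mathcal I_j}\delta_{A'}(u)$ and the set
\begin{align*}
\mathcal O:=\{A':\ \delta_{A'}(u_2)>1,\ \delta_{A'}(u_4)>1\}.
\end{align*}

For $A'\in\mathcal O$ consider the data $(R_0+BA'C,B,C,1)$. The error at $X$ is $N(R_0+B(A'-X)C)$. The singular matrices with error at most $1$ form the union of the two compact sets
\begin{align*}
\mathcal L_j:=\{X:\ |A'-X|_K\leq1,\ X^*u=0\text{ for some }u\in\mathcal I_j\},\qquad j=1,3.
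\end{align*}
An element $X$ of either set has $X^*u_2\neq0$ and $X^*u_4\neq0$. Thus $\ker X^*$ is a single point of the projective line, different from $u_2$ and $u_4$, and the two sets are disjoint. The set $\mathcal L_j$ is nonempty if and only if $m_j(A')\leq1$. It contains a point with error below $1$ if and only if $m_j(A')<1$. We conclude:
\begin{itemize}
\item If $m_1(A')<1=m_3(A')$, then each point of $\mathcal L_3$ is a local minimiser that is not global.
\item If $m_1(A')=m_3(A')=1$, then the set of minimisers is $\mathcal L_1\cup\mathcal L_3$, which is disconnected.
\end{itemize}
It remains to realise both cases in $\mathcal O$.

For $j=2,4$, the point $A^*u_j$ lies outside the compact convex set $\{V^*u_j:V\in K\}$. Choose $n_j\in\R^2$ with $\langle n_j,A^*u_j\rangle>\max_{V\in K}\langle n_j,V^*u_j\rangle$. Let $\ell\neq0$ be orthogonal to $u_1$. Two closed half-planes through the origin share a nonzero vector, so there is $y\neq0$ with $\langle\ell,u_j\rangle\langle n_j,y\rangle\geq0$ for $j=2,4$. Put $A_s:=A+s\,\ell y^*$ for $s\geq0$, so that
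\begin{align*}
A_s^*u=A^*u+s\langle\ell,u\rangle y.
\end{align*}
The choice of $y$ ensures that $A_s\in\mathcal O$. Since $A_s^*u_1=A^*u_1$, we have $m_1(A_s)<1$. Since $|\langle\ell,u\rangle|$ is bounded away from zero for unit vectors $u\in\mathcal I_3$, we have $m_3(A_s)\to\infty$ as $s\to\infty$. Hence the first case occurs for some $s$.

Exchanging the roles of $u_1$ and $u_3$ gives a second ray in $\mathcal O$ starting at $A$, on which $m_3<1$ and $m_1\to\infty$. The function $m_1-m_3$ changes sign on the union of the two rays. So there is $A'\in\mathcal O$ with $m_1(A')=m_3(A')=:\mu<1$. If $\mu=0$, then $\ker A'^*$ meets the interiors of both arcs, so that $A'=0\notin\mathcal O$. Hence $\mu>0$, and $A'/\mu\in\mathcal O$ realises the second case.
\end{proof}

\subsection{The shape of the unit sphere}
Throughout this subsection we assume that
\begin{align}
\delta_A\text{ does not alternate, for any slice and any }A.
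\label{eqn:hypothesis}
\end{align}

\begin{lemma}
\label{lem:ellipsoid}
Let $2\leq k\leq n$ and let $Z\in\R^{(k-1)\times k}$ satisfy $N(Z)<1$. Then
\begin{align*}
\mathcal E_Z:=\Bigl\{w\in\R^k:\ N\begin{pmatrix}w^*\\Z\end{pmatrix}\leq1\Bigr\}
\end{align*}
is an ellipsoid centred at the origin.
\end{lemma}

\begin{proof}
The set $\mathcal E_Z$ is compact, convex and symmetric, and it contains $0$ in its interior. It is therefore the unit ball of a norm $|\cdot|_{\mathcal E}$. By \ref{fact:jvn}, it suffices to show that $h:=|\cdot|_{\mathcal E}^2$ is a quadratic form on every plane $\mathcal W\subset\R^k$.

Let the rows of $C\in\R^{2\times k}$ form a basis of $\mathcal W$, and consider the slice
\begin{align*}
K=\Bigl\{V:\ N\begin{pmatrix}VC\\Z\end{pmatrix}\leq1\Bigr\}.
\end{align*}
Let $u$ be a unit vector. If $V\in K$, then $w:=C^*V^*u$ satisfies $ww^*\leq C^*V^*VC$, so $w\in\mathcal E_Z$ by \ref{fact:gauge}. Conversely, if $C^*y\in\mathcal E_Z$, then $uy^*\in K$. Therefore
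\begin{align}
\delta_A(u)=|C^*A^*u|_{\mathcal E},\qquad\norm{u}=1.
\label{eqn:delta_row}
\end{align}

Suppose that $h$ is not quadratic on $\mathcal W$. By compactness, there are a positive definite quadratic form $q$ on $\mathcal W$ and a number $\lambda>1$ with $q\leq h\leq\lambda q$ on $\mathcal W$, such that $\lambda$ is as small as possible. The sets $\{h=q\}$ and $\{h=\lambda q\}$ are nonempty, compact and disjoint subsets of the projective line of $\mathcal W$.

Assume that they lie in two disjoint open arcs. Then some product $q'$ of two linear forms is negative on the first set and positive on the second. For small $\varepsilon>0$ this gives $q+\varepsilon q'<h<\lambda(q+\varepsilon q')$ on $\mathcal W\setminus\{0\}$, which contradicts the minimality of $\lambda$. Hence there are four points in cyclic order at which $h/q$ takes the values $1,\lambda,1,\lambda$.

Choose $A$ such that $q(C^*A^*u)=\norm{u}^2$ for all $u$. By \eqref{eqn:delta_row}, $\delta_A(u)^2=(h/q)(C^*A^*u)$. Thus $\delta_A$ alternates, contrary to \eqref{eqn:hypothesis}.
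\end{proof}

\begin{lemma}
\label{lem:polynomial}
There are real numbers $c_0=1$, $c_1=-1$, $c_2,\ldots,c_n$ such that
\begin{align*}
\pi(R):=\sum_{k=0}^nc_ke_k(R)
\end{align*}
vanishes whenever $N(R)=1$.
\end{lemma}

\begin{proof}
For $s\in[0,\infty)^k$ write $N[s]:=N(\diag(\sqrt{s_1},\ldots,\sqrt{s_k}))$, and let
\begin{align*}
\mathcal C_k:=\{s:\ s_1>\cdots>s_k>0\},\qquad\Sigma_k:=\{s\in\mathcal C_k:\ N[s]=1\}.
\end{align*}
The set $\Sigma_k$ is connected, being the image of $\mathcal C_k$ under $s\mapsto s/N[s]^2$. The map $e=(e_1,\ldots,e_k)$ is a homeomorphism from $\mathcal C_k$ onto an open subset of $\R^k$. We claim that $e(\Sigma_k)$ is a relatively open subset of an affine hyperplane. For $k=1$ this holds because $\Sigma_1=\{1\}$.

Let $2\leq k\leq n$. Let $z_1>\cdots>z_{k-1}>z_k=0$ satisfy $N[z]<1$, and choose $Z\in\R^{(k-1)\times k}$ with $Z^*Z=\diag(z)$. A vector $w$ lies in $\mathcal E_Z$ if and only if the spectrum $s$ of $\diag(z)+ww^*$ satisfies $N[s]\leq1$. This spectrum does not depend on the signs of the $w_i$. By Lemma~\ref{lem:ellipsoid}, there are thus $\beta_1,\ldots,\beta_k>0$ such that
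\begin{align*}
N[s]=1\quad\Longleftrightarrow\quad\sum_i\beta_iw_i^2=1.
\end{align*}
By \ref{fact:secular}, $e(s)$ is an invertible affine function of $(w_1^2,\ldots,w_k^2)$, and the open positive orthant corresponds to the open set
\begin{align*}
\mathcal U_z:=\{s:\ s_1>z_1>s_2>\cdots>z_{k-1}>s_k>0\}.
\end{align*}
Let $\ell_z$ be the affine function on $\R^k$ given by $\ell_z(e(s))=1-\sum_i\beta_iw_i^2$. Then
\begin{align}
\emptyset\neq e(\Sigma_k\cap\mathcal U_z)=e(\mathcal U_z)\cap\{\ell_z=0\},\qquad\ell_z(e(z))=1.
\label{eqn:local_plane}
\end{align}
The sets $\mathcal U_z$ cover $\Sigma_k$: for $s\in\Sigma_k$ take $z=\theta(s_1,\ldots,s_{k-1},0)$ with $\theta<1$ close to $1$. If $\mathcal U_z$ and $\mathcal U_{z'}$ overlap on $\Sigma_k$, then the hyperplanes $\{\ell_z=0\}$ and $\{\ell_{z'}=0\}$ share a nonempty relatively open set, so they coincide. Since $\Sigma_k$ is connected, all these hyperplanes coincide. This proves the claim.

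Let $\pi_k(s)$ be an affine function of $e(s)$ that defines the hyperplane. It is unique up to a nonzero factor. By continuity and symmetry, it vanishes at all $s\in[0,\infty)^k$ with $N[s]=1$. Its restriction to $s_k=0$ is an affine function of $e_1,\ldots,e_{k-1}$ that vanishes on $\Sigma_{k-1}$, and it is not identically zero by \eqref{eqn:local_plane}. It is therefore a nonzero multiple of $\pi_{k-1}$. Starting from $\pi_1=1-s_1$, we scale each $\pi_k$ so that it restricts to $\pi_{k-1}$, and we take $\pi=\pi_n$.
\end{proof}

Up to this point, the slices have varied entire rows of a matrix. The last step uses a slice in which fixed entries lie both beside and below the varying block.

\begin{lemma}
\label{lem:geometric}
With $t:=-c_2$ we have $c_k=-t^{k-1}$ for $1\leq k\leq n$.
\end{lemma}

\begin{proof}
Let $0\leq j\leq n-3$, and let $\varepsilon>0$ and $z\in(0,\infty)^j$ be small. Consider the slice $K=\{V:N(R(V))\leq1\}$, where
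\begin{align*}
R(V):=\begin{pmatrix}V_{11}&V_{12}&\varepsilon\\V_{21}&V_{22}&0\\\varepsilon&0&0\end{pmatrix}\oplus\diag(\sqrt{z_1},\ldots,\sqrt{z_j}).
\end{align*}
By the Cauchy--Binet formula, $e_k$ of a matrix is the sum of the squares of its $k\times k$ minors. For the $3\times3$ block this gives
\begin{align*}
e_1=\sum_{a,b}V_{ab}^2+2\varepsilon^2,\qquad e_2=(\det V)^2+\varepsilon^2(V_{12}^2+V_{21}^2+2V_{22}^2)+\varepsilon^4,\qquad e_3=\varepsilon^4V_{22}^2.
\end{align*}
With $d_k:=\sum_{i=0}^jc_{k+i}e_i(z)$ we have $\pi(R(V))=d_0+d_1e_1+d_2e_2+d_3e_3$. That is,
\begin{align}
\pi(R(V))=\omega_0-\sum_{a,b}\omega_{ab}V_{ab}^2+d_2(\det V)^2,
\label{eqn:slice_polynomial}
\end{align}
where $\omega_0=d_0+2\varepsilon^2d_1+\varepsilon^4d_2$ and
\begin{align*}
\omega_{11}=-d_1,\qquad\omega_{12}=\omega_{21}=-d_1-\varepsilon^2d_2,\qquad\omega_{22}=-d_1-2\varepsilon^2d_2-\varepsilon^4d_3.
\end{align*}
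These five numbers tend to $1$ as $\varepsilon$ and $z$ tend to $0$, so we may assume that they are positive. Put $\alpha_{ab}:=(\omega_0/\omega_{ab})^{1/2}$. We claim that
\begin{align}
\alpha_{11}\alpha_{22}=\alpha_{12}\alpha_{21}.
\label{eqn:cross}
\end{align}

Let $\mathbf 1_{ab}$ denote the matrix units. The expression \eqref{eqn:slice_polynomial} vanishes on the boundary of $K$, so $|\alpha_{ab}\mathbf 1_{ab}|_K=1$. Changing the sign of a row or column of $V$ does not change the singular values of $R(V)$. Averaging over such sign changes shows that $V\in K$ implies $V_{ab}\mathbf 1_{ab}\in K$. Hence
\begin{align}
|V|_K\geq|V_{ab}|/\alpha_{ab}\qquad\text{for all }V,a,b.
\label{eqn:entry}
\end{align}
Suppose that \eqref{eqn:cross} fails. After exchanging the two columns of $V$ if necessary, which yields another slice, we may assume that
\begin{align*}
\lambda:=\frac12\Bigl(\frac{\alpha_{11}\alpha_{22}}{\alpha_{12}\alpha_{21}}\Bigr)^{1/2}<\frac12.
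\end{align*}
Define
\begin{align*}
A:=\begin{pmatrix}\alpha_{11}&0\\0&\alpha_{22}\end{pmatrix},\qquad
V_\pm:=\begin{pmatrix}\alpha_{11}/2&\pm\lambda\alpha_{12}\\\pm\lambda\alpha_{21}&\alpha_{22}/2\end{pmatrix},\qquad
u_\pm:=\begin{pmatrix}\pm\lambda\alpha_{21}\\\alpha_{11}/2\end{pmatrix}.
\end{align*}
By \eqref{eqn:entry}, $\delta_A\geq1$ at $(1,0)$ and at $(0,1)$. On the other hand, $\det V_\pm=0$ and $V_\pm^*u_\pm=A^*u_\pm$. For $x\in[0,1]$, the value of \eqref{eqn:slice_polynomial} at $xV_\pm$ is
\begin{align*}
\omega_0\bigl(1-x^2(\tfrac12+2\lambda^2)\bigr)>0.
\end{align*}
So the segment from $0$ to $V_\pm$ does not meet the boundary of $K$, and $\delta_A(u_\pm)\leq|V_\pm|_K<1$. The points $u_+$, $(0,1)$, $u_-$, $(1,0)$ are in cyclic order. Thus $\delta_A$ alternates, and this contradiction proves \eqref{eqn:cross}.

Since $\omega_{11}\omega_{22}-\omega_{12}\omega_{21}=\varepsilon^4(d_1d_3-d_2^2)$, we obtain $d_1d_3=d_2^2$ for all small $z\in(0,\infty)^j$, and hence as polynomials in $z$. Comparing the coefficients of $z_1\cdots z_j$ gives
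\begin{align*}
\sum_{i=0}^j\binom ji\bigl(c_{1+i}c_{3+j-i}-c_{2+i}c_{2+j-i}\bigr)=0.
\end{align*}
Here $c_{j+3}$ occurs only in the term $c_1c_{j+3}=-c_{j+3}$, so it is determined by $c_1,\ldots,c_{j+2}$. The sequence $(-t^{k-1})_{k\geq1}$ satisfies the same equations and has the same first two terms. The lemma follows by induction on $j$.
\end{proof}

\subsection{Proof of the classification and consequences}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:landscape}, it suffices to prove \ref{item:family} under the assumption that one of \ref{item:local} and \ref{item:connected} holds for all data with $r=1$ and $\Hs_2=\Hs_3=\R^2$. By passing to adjoints we may assume that $\dim\Hs_1\leq\dim\Hs_4$. For every finite $n$ with $3\leq n\leq\dim\Hs_1$ we then have $n+1\leq\dim\Hs_4$. Thus $N$ induces a norm on $\R^{(n+1)\times n}$, and this norm satisfies \eqref{eqn:hypothesis} by Lemma~\ref{lem:alternation}.

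By Lemmas~\ref{lem:polynomial} and~\ref{lem:geometric}, there is $t\in\R$ such that $N(R)=1$ implies $\sum_{k\geq1}t^{k-1}e_k(R)=1$. Applying this to a multiple of $\diag(1,1)$ shows that $2x+tx^2=1$ has a real solution, so $t\geq-1$. By \ref{fact:gauge}, $N(R)=1$ also implies $\norm{R}\leq1$. By \eqref{eqn:sphere} and homogeneity, $N=N_t$ on $\R^{(n+1)\times n}$. Proposition~\ref{prop:norm} now gives $t\leq3$. The number $t$ is determined by $N(\diag(1,1))$, so it does not depend on $n$. Hence $N=N_t$ on all finite-rank operators.
\end{proof}

We can now say exactly when a formula of the type \eqref{eqn:solution} exists.

\begin{corollary}
\label{cor:formula}
In the situation of Theorem~\ref{thm:main}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $N=N_t$ for some $t\in(-1,3]$.
\item For all finite data there are an operator $S:\ran Q\to\ran P$ and invertible operators $E$ on $\ran P$ and $F$ on $\ran Q$, such that the minimisers of $N(M-\cdot)$ on $\Y_r$ are exactly the operators $E\,(S)_r\,F$.
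\end{enumerate}
\end{corollary}

\begin{proof}
That (i) implies (ii) follows from Theorem~\ref{thm:solution}, the case $M\in\Y_r$ being trivial. If (ii) holds, then so does \ref{item:connected}, by \ref{fact:ey}. Hence $N=N_t$ with $t\in[-1,3]$. All rank-$r$ truncated SVDs of $S$ have the same Hilbert--Schmidt norm, so under (ii) the set of minimisers contains no line segment. For $N_{-1}$, $M=\diag(2,1)$, $B=C=\diag(1,1)$ and $r=1$, it contains $\diag(x,0)$ for all $x\in[1,3]$. Thus $t\neq-1$.
\end{proof}

\begin{remark}[Reduced rank regression]
\label{rmk:regression}
For $n=2$, Lemma~\ref{lem:geometric} holds trivially, and in Lemma~\ref{lem:ellipsoid} we can take $C=I$. Thus, if a normalised unitarily invariant norm differs from every $N_t$ on $3\times2$ matrices, then \ref{item:local} and \ref{item:connected} already fail for the regression problem $\min N(M-BX)$ with $M,B\in\R^{3\times2}$ and $r=1$. This applies to every Schatten $p$-norm with $p\neq2,\infty$. Indeed, near $s=(1,0)$ its unit sphere has the expansion $s_1=1-\frac2ps_2^{p/2}(1+o(1))$, whereas that of $N_t$ is the curve $s_1=1-(1+t)s_2/(1+ts_2)$.
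\end{remark}

\begin{remark}[Convex losses]
Let $\Psi$ be a real-valued, convex and unitarily invariant function on $\R^{m\times n}$, where $m\neq n$ and $m,n\geq3$, and assume that $\Psi$ is minimal only at $0$. Each sublevel set of $\Psi$ above its minimum is the unit ball of a unitarily invariant norm. Whether $Y$ is a local or global minimiser depends only on the sublevel set whose boundary contains $M-Y$, and a counterexample for a norm can be scaled to any level. Hence $\Psi$ satisfies \ref{item:local}, or equivalently \ref{item:connected}, if and only if each of these sublevel sets is a ball of some $N_t$.
\end{remark}

\section{Application in Signal Processing and Reduced Rank Regression}
\label{sec:application}
Let $x\in\Hs_4$ be a random signal and let $y\in\Hs_2$ be a random observation. In \cite[Section 6]{CL}, the signal is reconstructed as $BXy$ with $\rank X\leq r$ by minimising the mean square error; further weights on $x$ and $y$ can be absorbed into these variables. When large errors are the main concern, it is natural to use instead the sub-Gaussian norm
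\begin{align*}
\norm{v}_{\psi_2}:=\inf\{\lambda>0:\ \mathbb E\exp(\norm{v}^2/\lambda^2)\leq2\}.
\end{align*}
It yields the tail bound $\mathbb P(\norm{v}\geq a)\leq2\exp(-a^2/\norm{v}_{\psi_2}^2)$.

Assume that $(x,y)$ is centred and jointly Gaussian. We may then write $x=M\xi$ and $y=C\xi$, where $\xi$ is a sequence of independent standard normal variables and $M$, $C$ are Hilbert--Schmidt operators on $\Hs_1=\ell^2$.

\begin{proposition}
\label{prop:filter}
For every Hilbert--Schmidt operator $R$ we have $\norm{R\xi}_{\psi_2}=\sqrt{8/3}\,N_{-3/4}(R)$. Hence the problem
\begin{align*}
\lambda_*:=\inf\{\norm{x-BXy}_{\psi_2}:\ \rank X\leq r\}
\end{align*}
is solved by Theorem~\ref{thm:solution} with $t=-3/4$, and $\lambda_*=\sqrt{8/3}\,\gamma_*$.

Suppose in addition that $B=I$ and $\lambda_*>0$. Let $\Gamma$ and $\Sigma$ be the covariance operators of $\mathbb E[x\,|\,y]$ and $x-\mathbb E[x\,|\,y]$, and put $E:=I-2\lambda_*^{-2}\Sigma$. Then the optimal reconstructions $\hat Y\xi$ are
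\begin{align}
\hat x=E^{1/2}\,\Pi\,E^{-1/2}\,\mathbb E[x\,|\,y],
\label{eqn:filter}
\end{align}
where $\Pi$ is the orthogonal projector onto the span of $\min\{r,\rank\Gamma\}$ leading eigenvectors of $E^{-1/2}\Gamma E^{-1/2}$.
\end{proposition}

\begin{proof}
The variable $\norm{R\xi}^2$ has the law of $\sum_i\sigma_i(R)^2\xi_i^2$. Therefore
\begin{align*}
\mathbb E\exp(\norm{R\xi}^2/\lambda^2)=\det(I-2\lambda^{-2}R^*R)^{-1/2}
\end{align*}
if $2\norm{R}^2<\lambda^2$, and the expectation is infinite otherwise. With $t=-3/4$ and $\gamma^2=3\lambda^2/8$ we have $t/\gamma^2=-2/\lambda^2$, and the expectation equals $2^{\Phi_t(R/\gamma)}$. This proves the first part.

If $B=I$, then $P=I$, and $M$ has no second block row. Hence $F_\gamma=I$, $M_\gamma=MQ$ and $E_\gamma=I+\tau M(I-Q)M^*$. Since $\mathbb E[x\,|\,y]=MQ\xi$, we have $\Gamma=MQM^*$ and $\Sigma=M(I-Q)M^*$. Thus $E_{\gamma_*}=E$ and $S_{\gamma_*}S_{\gamma_*}^*=E^{-1/2}\Gamma E^{-1/2}$. The truncated SVDs of $S_{\gamma_*}$ are the operators $\Pi S_{\gamma_*}$, and \eqref{eqn:solution} becomes \eqref{eqn:filter}.
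\end{proof}

For the mean square error, one obtains \eqref{eqn:filter} with $E=I$. The factor $E^{-1/2}$ gives more weight to the directions in which the observation leaves most uncertainty, since these govern the tail of the error. As in Theorem~\ref{thm:solution}, $\hat x$ is a bounded linear function of $y$ if \eqref{eqn:range} holds, and is otherwise a limit of such functions.

Replacing the constant $2$ in the definition of $\norm{\cdot}_{\psi_2}$ by $\kappa>1$ gives $t=\kappa^{-2}-1$, so every $t\in(-1,0)$ arises in this way. The fourth moment behaves differently. We have $\mathbb E\norm{R\xi}^4=3e_1(R)^2-4e_2(R)$, whose level sets are not affine in $(e_1,e_2)$. By Remark~\ref{rmk:regression}, applied to the adjoint problem, the corresponding filtering problem can have non-global local minimisers.

\section{Conclusion}
The unitarily invariant norms in which the generalised rank-constrained approximation problem behaves like the classical one are the multiples of $N_t$, $-1\leq t\leq3$. For $t>-1$, one scalar equation and one weighted truncated SVD solve the problem on separable Hilbert spaces. In every other norm, a problem with four unknowns already has a non-global local minimiser. Since $N_t$ is equivalent to the Hilbert--Schmidt norm for $t>-1$, the result also explains the role of Hilbert--Schmidt operators in \cite{CL}: the completion of the finite-rank operators in any of these norms is either the Hilbert--Schmidt class or the space of all compact operators.

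Three cases are not settled here. The first is that of complex scalars, where the projective line is a sphere and the alternation argument does not apply. The second is that of a norm given only on $n\times n$ matrices for a single $n\geq3$. There our results show that \ref{item:local} or \ref{item:connected} forces $N=N_t$ on the singular matrices. The third is the classification for the problem with $C=I$ and more than two columns, where the slice of Lemma~\ref{lem:geometric} is not available.

\appendix
\section{Elements from Matrix Analysis}
\label{sec:facts}
We use the following standard facts.
\begin{enumerate}[label=(A\arabic*)]
\item\label{fact:gauge} The unitarily invariant norms on $\R^{m\times n}$ are exactly the functions $g(\sigma_1,\sigma_2,\ldots)$, where $g$ is a norm on $\R^{\min\{m,n\}}$ that is invariant under permutations and sign changes \cite[Chapter IV]{Bhatia}. They are nondecreasing in each singular value. Hence $R^*R\leq\tilde R^*\tilde R$ implies $N(R)\leq N(\tilde R)$, and a normalised norm satisfies $N\geq\norm{\cdot}$.
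\item\label{fact:ey} If $S$ is compact and $\rank Y\leq r$, then $\sigma_i(S-Y)\geq\sigma_{i+r}(S)$ for all $i$, with equality for $Y=(S)_r$ \cite[Chapter 1]{Simon}. The truncation $(S)_r$ is unique if and only if $\rank S\leq r$ or $\sigma_r(S)>\sigma_{r+1}(S)$. Otherwise, the truncations are parametrised continuously by the subspaces of a fixed dimension in the finite-dimensional singular subspace belonging to $\sigma_r(S)$. In both cases they form a connected set.
\item\label{fact:jvn} A norm whose restriction to every plane is Euclidean satisfies the parallelogram law, and is therefore Euclidean \cite{JvN}.
\item\label{fact:secular} Let $z_1>\cdots>z_k$. The eigenvalues $s_1\geq\cdots\geq s_k$ of $\diag(z)+ww^*$ satisfy
\begin{align*}
\prod_i(x-s_i)=\prod_i(x-z_i)-\sum_iw_i^2\prod_{j\neq i}(x-z_j),
\end{align*}
see \cite{Golub}. The polynomials $\prod_{j\neq i}(x-z_j)$ form a basis of the polynomials of degree less than $k$. Hence $(e_1(s),\ldots,e_k(s))$ is an invertible affine function of $(w_i^2)_i$. If all $w_i\neq0$, then $s_1>z_1>s_2>\cdots>s_k>z_k$. Every such $s$ occurs, with $w_i^2=-\prod_j(z_i-s_j)/\prod_{j\neq i}(z_i-z_j)>0$.
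\item\label{fact:rotation} For two subspaces of $\R^n$ of equal dimension, there is an orthogonal matrix $U$ that maps the first onto the second and satisfies $\langle x,Ux\rangle\geq0$ for all $x$. One can take a direct rotation through the principal angles \cite{DK}.
\end{enumerate}

\section{Proofs of results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
The case $t=-1$ is clear. Let $t\in(-1,3]$. If finite-rank orthogonal projectors $\Pi_k$ increase to $I$, then $N_t(\Pi_kR)$ increases to $N_t(R)$ by monotone convergence. It is therefore enough to treat matrices. By \ref{fact:gauge}, we must show that $\{x\in\R^n:\sum_if_t(|x_i|)\leq1\}$ is convex. For $t\leq0$ this holds because $f_t(|\cdot|)$ is convex.

For $0<t\leq3$, the substitution $y=\sqrt t\,x$ turns this set into $\{\varphi\leq c\}$, where
\begin{align*}
\varphi(y):=\sum_i\log(1+y_i^2),\qquad c:=\log(1+t)\leq\log4.
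\end{align*}
It is the closure of $\{\varphi<c\}$. Suppose that the latter set is not convex. Then for some $c'<c$ there is a segment with $\varphi<c'$ at both endpoints and $\varphi\geq c$ somewhere in between. Shrink the segment towards the origin until the maximum of $\varphi$ on it equals $c'$. The maximum is then attained at an interior point $y$ of the segment. Let $h\neq0$ be the direction of the segment, and put $k_i:=h_i/(1+y_i^2)$. The first and second order conditions at $y$ read
\begin{align}
\sum_iy_ik_i=0,\qquad\sum_i(1-y_i^2)k_i^2\leq0.
\label{eqn:second_order}
\end{align}
The inequality forces $y_i^2\geq1$ for some $i$, say $a:=y_1^2\geq1$. Put $b:=\sum_{i\geq2}y_i^2$ and $\kappa:=\sum_{i\geq2}k_i^2$. The equation in \eqref{eqn:second_order} and the Cauchy--Schwarz inequality give $ak_1^2\leq b\kappa$, and in particular $\kappa>0$. From $(1+a)(1+b)\leq e^{\varphi(y)}<4$ we obtain
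\begin{align*}
b<\frac{3-a}{1+a}\leq\frac a{2a-1},
\end{align*}
where the second inequality is equivalent to $3(a-1)^2\geq0$. Therefore
\begin{align*}
\sum_i(1-y_i^2)k_i^2\geq(1-b)\kappa-\frac{a-1}a\,b\kappa=\Bigl(1-\frac{2a-1}a\,b\Bigr)\kappa>0,
\end{align*}
which contradicts \eqref{eqn:second_order}.

Finally, let $t>3$ and let $x>0$ satisfy $2f_t(x)=1$. Then $tx^2=\sqrt{1+t}-1>1$, so $f_t''(x)<0$. For small $\eta>0$, the matrices $\diag(x+\eta,x-\eta)$ and $\diag(x-\eta,x+\eta)$ thus satisfy $N_t<1$, while their midpoint satisfies $N_t=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ey}]
The first statement follows from \ref{fact:ey}. Let $Y$ be a local minimiser with finite value, put $T:=S-Y$, and let $\Pi$ be the orthogonal projector onto $\ran Y$. The operator $Y+s\Pi T$ has rank at most $r$, and its residual $T_s:=(I-s\Pi)T$ satisfies
\begin{align*}
T_s^*T_s=T^*T-(2s-s^2)T^*\Pi T.
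\end{align*}
If $\Pi T\neq0$, then for $s\in(0,1)$ no singular value increases and, by comparing traces, at least one decreases. This contradicts local minimality. Hence $Y^*T=0$, and in the same way $TY^*=0$. Consequently, SVDs of $Y$ and $T$ together form an SVD of $S$. It remains to show that $a:=\sigma_r(Y)$ is at least $b:=\sigma_1(T)$.

Suppose that $a<b$, and let $b\,u_2\otimes v_2$ be a leading term of the SVD of $T$. If $a=0$, then adding a small positive multiple of this term to $Y$ keeps the rank at most $r$ and lowers the value. If $a>0$, let $a\,u_1\otimes v_1$ be the last term of the SVD of $Y$. Replace it by
\begin{align*}
\Pi_\theta(a\,u_1\otimes v_1+b\,u_2\otimes v_2),
\end{align*}
where $\Pi_\theta$ is the orthogonal projector onto the span of $\cos\theta\,u_1+\sin\theta\,u_2$. The rank is still at most $r$. In the residual, the singular value $b$ is replaced by $(a^2\sin^2\theta+b^2\cos^2\theta)^{1/2}$, and the other singular values are unchanged. For small $\theta\neq0$ this lowers the value. Both cases contradict local minimality.
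\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $n$ be the number of columns. For $j=0,1$, choose a subspace $\mathcal V_j\subset\ker(S-T_j)$ of dimension $\max\{n-r,0\}$. The matrix $J:=I-T_0^*T_1$ is invertible, since $\norm{T_0^*T_1}<1$. By \ref{fact:rotation}, there is an orthogonal $U$ with $U\mathcal V_0=J\mathcal V_1$ and $\langle x,Ux\rangle\geq0$ for all $x$. The matrix $L:=J^{-1}U$ is invertible and maps $\mathcal V_0$ onto $\mathcal V_1$. Define
\begin{align*}
D_s:=(1-s)I+sL,\qquad H_s:=(1-s)T_0+sT_1L.
\end{align*}
Since $\langle x,Lx\rangle-\langle T_0x,T_1Lx\rangle=\langle x,Ux\rangle$, we have
\begin{align*}
\norm{D_sx}^2-\norm{H_sx}^2={}&(1-s)^2\bigl(\norm{x}^2-\norm{T_0x}^2\bigr)+2s(1-s)\langle x,Ux\rangle\\
&+s^2\bigl(\norm{Lx}^2-\norm{T_1Lx}^2\bigr).
\end{align*}
This is positive for $x\neq0$ and $s\in(0,1]$. Hence $D_s$ is invertible for all $s\in[0,1]$, and $T_s:=H_sD_s^{-1}$ is a continuous path from $T_0$ to $T_1$ with $\norm{T_s}<1$ for $s>0$. For $x\in\mathcal V_0$ we have $H_sx=SD_sx$. Thus $S-T_s$ vanishes on $D_s\mathcal V_0$, and it has rank at most $r$.
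\end{proof}

\end{document}
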